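# PENALTY FUNCTIONS FOR WHICH MONOTONE VARIATIONAL INEQUALITIES HAVE CONVEX POTENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty method solves a monotone variational inequality on the level sets $\{p\le r\}$ of its convex penalty function $p$. We ask whether one convex objective, a *potential*, has the same solutions on all these sets. We treat coercive problems in a reflexive Banach space, with $r$ in a compact interval on which the constraint is binding and satisfies a Slater-type condition. A potential exists if $p$ is a finite maximum of differentiable convex functions, bounded on balls, whose symmetrized Bregman distances are comparable on balls to squared pseudometrics. This includes maxima of convex polynomials and, on $\mathbb R^n$, of convex analytic functions. For $p(x,\zeta)=q(x)+\zeta$ with $q$ convex and differentiable on $\mathbb R^n$, the condition is also necessary for every problem to have a potential. For $n=1$ it is a local $A_\infty$ condition on $q''$. Potentials can fail to exist for $C^\infty$ penalties and for the customary quadratic penalty.

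**Key words.** Variational inequality, monotonicity, Lagrangian penalty function, Le Châtelier's principle, Bregman distance, reverse Hölder inequality.

## 1. Introduction.

A penalty method embeds a constrained problem in a one-parameter family of simpler ones. Muu and Oettli [9] did this for the problem

$$x\in C,\quad f(x,y)\ge0\quad\forall y\in C,\tag{P}$$

where $f$ is monotone on $M\times M$ and $C=\{x\in M:p(x)\le0\}$ is described by one convex function $p$, their Lagrangian penalty function. For $t>0$ the penalized problem is

$$x\in M,\quad tf(x,y)+p(y)-p(x)\ge0\quad\forall y\in M.\tag{$P_t$}$$

A solution $x$ of $(P_t)$ solves the variational inequality on $C(r):=\{y\in M:p(y)\le r\}$ with $r=p(x)$. The analysis in [9] rests on Le Châtelier's principle: this level is nondecreasing in $t$, just as in a convex program.

We ask whether there is an actual convex program behind this behaviour. *Is there a single convex function whose minimizers on $C(r)$ are the solutions of the variational inequality on $C(r)$, for all $r$ in an interval?* We call such a function a potential. For one level the question is trivial, since the distance to the solution set will do. For an interval of levels the answer depends on the penalty function.

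We use the assumptions on $f$ from [9], and compact intervals of the *regular* levels defined in Section 2. For bounded $M$, a level is regular if Slater's condition holds and $C(r)$ contains no solution of the problem on $M$. The decisive property of a differentiable convex function $g$ is the *chain condition*: on each ball, $\langle g'(x)-g'(y),x-y\rangle^{1/2}$ is comparable to a pseudometric. We prove the following.

- If $p$ is a finite maximum of functions which are bounded on balls and satisfy the chain condition, then every $f$ has a Lipschitz potential (Theorem 3.1). Examples are $\max_jg_j$ and $\sum_jg_j^+$, where the $g_j$ are continuous convex polynomials or convex analytic functions on $\mathbb R^n$. Solutions need not be unique.
- If $p(x,\zeta)=q(x)+\zeta$ with $q$ convex and differentiable on $\mathbb R^n$, then every problem has a potential if and only if $q$ satisfies the chain condition (Theorem 4.1). For $n=1$ this is a reverse Hölder inequality for $q''$, which a $C^\infty$ function can violate.
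- There is an affine monotone problem in the plane which has no potential for any of the customary differentiable penalties $\psi(x_1)+\psi(x_2)$ (Proposition 4.1).

Since a potential is not required to reproduce the parameter $t$, cyclic monotonicity [11, §24] is not the relevant criterion. The closest earlier work we know concerns the recovery of utility functions from choices. Afriat [1] constructed concave utilities for finitely many observations; see [4] for nonlinear budget sets. For infinitely many observations Reny [10] obtained quasiconcave utilities and showed that concave ones need not exist. Convex functions with prescribed level sets go back to de Finetti and Fenchel, see [7], and Bolte and Pauwels [2] used them to construct pathological regularization paths. Durand-Cartagena and Lemenant [5] realized sufficiently regular strongly self-contracted curves as convex gradient curves. These works do not derive a convex objective from monotonicity.

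The exponential weight in Section 3 is a familiar convexification device. The link between approximate symmetry of a Bregman distance and a quasi-triangle inequality is known from Monge–Ampère theory, see [6] and also [8]. We prove the forms of it that we need.

Section 2 contains the assumptions and four lemmata. The potential is constructed in Section 3, and necessity is treated in Section 4.

## 2. Problem Statement and Auxiliary Results.

Let $X$ be a reflexive real Banach space and let $M\subset X$ be nonempty, closed and convex. Our standing *assumptions* are:

(i) $f:M\times M\to\mathbb R$ satisfies $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$. The function $f(x,\cdot)$ is convex and lower semicontinuous. The function $\tau\mapsto f(\tau x+(1-\tau)y,x)$ on $[0,1]$ is upper semicontinuous at $0$. There is a *coercivity point*, that is, some $a\in M$ with $f(x,a)\to-\infty$ as $\|x\|\to\infty$ in $M$.

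(ii) $p:X\to\mathbb R$ is convex and bounded on balls, hence Lipschitz on balls.

We take two facts from [9, Section 2 and Lemma 2.1]. On a closed convex set $S\subset M$ containing a coercivity point, the variational inequality has a solution. Moreover its solution set equals

$$\{x\in S: f(y,x)\le0\ \ \forall y\in S\}.\tag{2.1}$$

Let $\Sigma(r)$ be the solution set on $C(r)$. Let $\underline r$ be the infimum of $p$ over the coercivity points, and $\overline r$ the infimum of $p$ over the solutions on $M$. A level $r$ is *regular* if $\underline r<r<\overline r$. If $M$ is bounded, then $\underline r=\inf_Mp$.

Let $J$ be an interval of regular levels. A convex function $\varphi:M\to\mathbb R\cup\{+\infty\}$ is a *weak potential* on $J$ if, for each $r\in J$, it attains a finite minimum on $C(r)$ and all minimizers belong to $\Sigma(r)$. It is a *potential* on $J$ if moreover

$$\operatorname{Argmin}_{C(r)}\varphi=\Sigma(r)\quad\forall r\in J.$$

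We write $[r,s]$ for the closed interval between $r$ and $s$ in either order. Integrals $\int_r^s$ are oriented.

**Lemma 2.1.** Let $r$ be regular. Then $\Sigma(r)$ is nonempty, closed and convex. It consists of the points $x$ with $p(x)=r$ which solve $(P_t)$ for some $t>0$. For each such $x$ there are a multiplier $\lambda>0$ and $\xi\in\partial p(x)$ with

$$f(x,y)+\lambda\langle\xi,y-x\rangle\ge0\quad\forall y\in M.\tag{2.2}$$

**Proof.** The first assertion follows from the facts just quoted. A point $x\in\Sigma(r)$ minimizes $f(x,\cdot)$ on $C(r)$. By Slater's condition it minimizes $f(x,\cdot)+\lambda p$ on $M$ for some $\lambda\ge0$ with $\lambda(p(x)-r)=0$. Since $r<\overline r$, we have $\lambda>0$. Thus $p(x)=r$ and $x$ solves $(P_{1/\lambda})$. The sum rule for subdifferentials gives (2.2). Conversely, a solution of $(P_t)$ with $p(x)=r$ clearly lies in $\Sigma(r)$. Q.E.D.

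The next lemma retains a remainder term in Le Châtelier's principle [9, Lemma 2.3].

**Lemma 2.2.** Let $J$ be a compact interval of regular levels.

(a) There are $\rho\in(0,1)$ and a finite Borel measure $\pi$ on $J$ with the following property. If $r,s\in J$, $x\in\Sigma(r)$, $y\in\Sigma(s)$ and $\xi$ is as in (2.2), then

$$s-r-\langle\xi,y-x\rangle\le|s-r|\,\pi[r,s].$$

For $s\ge r$ the left side is also at most $(1-\rho)(s-r)$.

(b) The union of the sets $\Sigma(s)$, $s\in J$, is bounded. If $s_i\to r$ in $J$ and $y_i\in\Sigma(s_i)$, then a subsequence of $\{y_i\}$ converges weakly to a point of $\Sigma(r)$.

**Proof.** Let $x$ and $y$ be solutions at regular levels $r$ and $s$, with multipliers $\lambda$ and $\nu$. By (2.2) and monotonicity,

$$-\lambda\langle\xi,y-x\rangle\le f(x,y)\le-f(y,x)\le\nu(r-s).$$

Together with the convexity of $p$ this gives

$$0\le s-r-\langle\xi,y-x\rangle\le(1-\nu/\lambda)(s-r).\tag{2.3}$$

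In particular $r<s$ implies $\lambda\ge\nu$. Comparison with regular levels on both sides of $J$ shows that all multipliers over $J$ lie in some $[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$.

Select one multiplier $\lambda(r)$ at each regular level, and let $\pi$ be the Stieltjes measure of $-\lambda(\cdot)/\lambda_-$ restricted to $J$. Every multiplier at a given level lies between the one-sided limits of $\lambda(\cdot)$ there. Hence $|1-\nu/\lambda|\le\pi[r,s]$ for $r,s\in J$. Now (a) follows from (2.3) with $\rho:=\lambda_-/\lambda_+$.

For (b) take a coercivity point $a$ with $p(a)<\min J$. All the solutions $y$ in question satisfy $f(y,a)\ge0$, so they are bounded. If $\nu_i$ is a multiplier of $y_i$ and $z\in C(r)$, then $f(z,y_i)\le\nu_i(r-s_i)\to0$. Reflexivity, weak lower semicontinuity and (2.1) finish the proof. Q.E.D.

For a convex Gâteaux differentiable function $g:X\to\mathbb R$ put

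$$D_g(y,x):=g(y)-g(x)-\langle g'(x),y-x\rangle,$$

$$B_g(x,y):=D_g(y,x)+D_g(x,y),\qquad\beta_g:=\sqrt{B_g}.$$

We omit the index when no confusion can arise. We say that $g$ satisfies the *chain condition* if for every closed ball $U$ there is $K\ge1$ such that

$$\beta(x_0,x_N)\le K\sum_{i=1}^N\beta(x_{i-1},x_i)\quad\forall N,\ \forall x_0,\dots,x_N\in U.\tag{2.4}$$

Taking the infimum over chains shows that (2.4) holds exactly when there is a pseudometric $d$ on $U$ with $d\le\beta\le Kd$. By Minkowski's inequality the condition is preserved under nonnegative linear combinations.

**Lemma 2.3.** Let (2.4) hold and let $\epsilon>0$. Then there is $c$ such that

$$D(y,x)\le(1+\epsilon)D(y,x')+cB(x,x')\quad\forall x,x',y\in U.$$

**Proof.** Put $y_\tau:=x+\tau(y-x)$ and $\chi(\tau):=D(y_\tau,x)$. Then

$$B(y_\sigma,y_\tau)=(\tau-\sigma)(\chi'(\tau)-\chi'(\sigma)).\tag{2.5}$$

The chain $x,y_\tau,y$ gives $\chi'(1)\le2K^2(\chi'(\tau)+(1-\tau)\chi'(1))$. With $1-\tau=1/(4K^2)$ we obtain $\chi(1)\ge(1-\tau)\chi'(\tau)\ge\gamma\chi'(1)$, where $\gamma:=1/(16K^4)$. Thus $D\ge\gamma B$ on $U\times U$.

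For every $\tau\in(0,1]$ it follows that $\tau\chi'(\tau)=\chi(\tau)+D(x,y_\tau)\ge(1+\gamma)\chi(\tau)$. Hence $\chi(\tau)\le\tau^{1+\gamma}D(y,x)$.

Let $e:=\langle g'(x')-g'(x),y-x\rangle$. We have the identity

$$D(y_\tau,x')=\chi(\tau)+D(x,x')-\tau e.$$

Its left side is nonnegative, so $e\le\tau^\gamma D(y,x)+B(x,x')/\tau$. For $\tau=1$ the identity gives $D(y,x)\le D(y,x')+e$. Therefore

$$(1-\tau^\gamma)D(y,x)\le D(y,x')+B(x,x')/\tau,$$

and it remains to take $\tau$ small. Q.E.D.

**Lemma 2.4.** Let $\pi$ be a finite measure on a compact interval $J$. Let $d$ be a pseudometric on $E\subset J$ with $d(r,s)^2\le|s-r|\,\pi[r,s]$. Then there is a nonnegative $w\in L^1(J)$ with

$$d(r,s)^2\le\int_r^s(s-u)w(u)\,du\quad\forall r,s\in E.$$

**Proof.** Given $r_0<\dots<r_N$ in $E$, let $v$ equal $d(r_{i-1},r_i)/(r_i-r_{i-1})$ on $(r_{i-1},r_i)$ and vanish elsewhere. Then $v\ge0$ and $\|v\|_2^2\le2\pi(J)$. Moreover $d(r,s)\le\int_r^sv$ for all $r<s$ among these points. By weak compactness in $L^2(J)$, one $v\ge0$ satisfies this inequality for all $r<s$ in $E$.

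Let $v^*(u)$ be the supremum of the averages of $v$ over subintervals of $J$ containing $u$. By the Hardy–Littlewood maximal theorem, $v^*\in L^2(J)$. For either order of $r$ and $s$,

$$\Big(\int_r^sv\Big)^2=2\int_r^sv(u)\Big(\int_u^sv\Big)du\le2\int_r^s(s-u)v(u)v^*(u)\,du.$$

Take $w:=2vv^*$. Q.E.D.

## 3. Construction of the Potential.

In this section $J$ is a compact interval of regular levels, and we assume:

(iii) $p=\max\{g_1,\dots,g_m\}$, where each $g_j:X\to\mathbb R$ is convex, Gâteaux differentiable and bounded on balls, and satisfies the chain condition.

We first attach an affine minorant of $p$ to each level. For $r\in J$ select $x_r\in\Sigma(r)$ and $\xi_r$ as in (2.2). Then $\xi_r=\sum\theta_jg_j'(x_r)$, with convex weights supported on the indices for which $g_j(x_r)=r$. Hence

$$p(y)-r-\langle\xi_r,y-x_r\rangle=\sum_j\theta_j\big(p(y)-g_j(y)+D_{g_j}(y,x_r)\big),$$

and all terms on the right are nonnegative.

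Take $\rho$ and $\pi$ from Lemma 2.2, and fix an integer $N>m$ with $N/(N-m)\le1+\rho$. Round the weights by setting

$$\theta_j':=\frac{\lfloor N\theta_j\rfloor}{\sum_i\lfloor N\theta_i\rfloor}\le(1+\rho)\theta_j,\qquad g^r:=\sum_j\theta_j'g_j.$$

Only finitely many functions $g^r$ occur, and each satisfies the chain condition. Let $L_r$ be the affine tangent of $g^r$ at $x_r$. Then $L_r\le p$ and $L_r(x_r)=r$. Put

$$F(r,y):=p(y)-L_r(y)=p(y)-g^r(y)+D_{g^r}(y,x_r).$$

For $s\in J$ and $y\in\Sigma(s)$, Lemma 2.2 gives

$$F(r,y)\le2|s-r|\,\pi[r,s],\qquad\text{and}\qquad F(r,y)\le(1-\rho^2)(s-r)\ \text{ if }s\ge r.\tag{3.1}$$

**Claim.** There is a bounded nondecreasing function $k$ on $J$ such that

$$F(r,y)\le\int_r^s\big(1-e^{k(r)-k(u)}\big)du\quad\forall r,s\in J,\ \forall y\in\Sigma(s).\tag{3.2}$$

**Proof.** Adding a nondecreasing function to $k$ does not decrease the right side. It therefore suffices to fix one of the finitely many functions $g$ and to obtain (3.2) for $r\in E:=\{r\in J:g^r=g\}$.

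For $r,r'\in E$ we have $F(r,x_{r'})=D_g(x_{r'},x_r)$. So (3.1) implies $B_g(x_r,x_{r'})\le4|r'-r|\,\pi[r,r']$. Take a ball containing all solutions over $J$, and apply Lemma 2.4 to the pseudometric furnished by the chain condition. Combining the result with Lemma 2.3, we find a nonnegative $w\in L^1(J)$ such that

$$F(r,y)\le(1+\rho^2)F(r',y)+\int_r^{r'}(r'-u)w(u)\,du\quad\forall r,r'\in E\tag{3.3}$$

for all $y$ in this ball.

Let $r\in E$, $s\in J$ and $y\in\Sigma(s)$. Let $b$ be the point nearest to $s$ in the closure of $E\cap[r,s]$. Letting $r'\to b$ within $E\cap[r,s]$, we obtain from (3.1) and (3.3)

$$F(r,y)\le\omega\,|s-b|+\int_r^b(b-u)w(u)\,du.\tag{3.4}$$

Here $\omega:=4\pi[b,s]$ if $s<r$, and $\omega:=\min\{4\pi[b,s],1-\rho^4\}$ if $s\ge r$.

Let $G$ range over the components of $J\setminus\overline E$, with endpoints $G^-<G^+$. Note that $\sum_G\pi(\overline G)\le2\pi(J)$. Choose $\eta>0$ such that $w$ has integral at most $1/2$ on every subinterval of length at most $\eta$. Choose $c\ge4$ such that $1-e^{-cz}\ge\min\{4z,1-\rho^4\}$ for all $z\ge0$. Define

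$$k(u):=\frac u{\eta\rho^2}+2\int_{\min J}^uw+c\sum_G\pi(\overline G)\big(\mathbf 1_{u>G^-}+\mathbf 1_{u\ge G^+}\big).$$

If $b\ne s$, then $[b,s]\subset\overline G$ for a component $G$ having $b$ as an endpoint. Consequently

$$|k(u)-k(r)|\ge c\,\pi[b,s]\quad\text{for }u\text{ strictly between }b\text{ and }s.\tag{3.5}$$

We distinguish three cases.

1. Let $s\ge r+\eta$. Then $\int_r^se^{k(r)-k(u)}du\le\eta\rho^2\le\rho^2(s-r)$, and (3.2) follows from (3.1).

2. Let $r\le s<r+\eta$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, the integrand in (3.2) is at least $\int_r^uw$ on $[r,b]$. By (3.5) it is at least $\omega$ on $(b,s)$. Integration and (3.4) give (3.2).

3. Let $s<r$. The right side of (3.2) is at least $\int_s^r(k(r)-k(u))du$. This integrand is at least $\int_u^rw$ on $[b,r]$, and at least $\omega$ on $(s,b)$. Again (3.4) applies. Q.E.D.

**Theorem 3.1.** Let (i) and (iii) hold, and let $J$ be a compact interval of regular levels. Then there is a convex Lipschitz function $\varphi:X\to\mathbb R$ with

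$$\operatorname{Argmin}_{C(r)}\varphi=\Sigma(r)\quad\forall r\in J.$$

A point $x\in M$ with $p(x)\in J$ solves $(P_t)$ for some $t>0$ if and only if it minimizes $\tau\varphi+p$ on $M$ for some $\tau>0$.

**Proof.** With $k$ from the Claim put

$$\mu(r):=e^{-k(r)-r},\qquad V(r):=-\int_{\min J}^r\mu,\qquad A_r(y):=V(r)-\mu(r)(L_r(y)-r).$$

For $y\in\Sigma(s)$ we have $L_r(y)=s-F(r,y)$. Hence (3.2) yields

$$V(s)-A_r(y)\ge\mu(r)\int_r^se^{k(r)-k(u)}(1-e^{r-u})\,du\ge c_0(s-r)^2,\tag{3.6}$$

where $c_0>0$ because $k$ and $J$ are bounded.

The affine functions $A_r$ have a common Lipschitz constant $\Lambda$. Call an affine function *admissible* if it has Lipschitz constant at most $\Lambda+1$ and is at most $V(s)$ on $\Sigma(s)$ for every $s\in J$. By (3.6) each $A_r$ is admissible. Let $\varphi$ be the supremum of all admissible functions. It is finite, convex and Lipschitz.

On $C(r)$ we have $L_r\le p\le r$, so $\varphi\ge A_r\ge V(r)$ there. On $\Sigma(r)$ we have $\varphi\le V(r)$. Thus all points of $\Sigma(r)$ are minimizers.

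Now let $z\in C(r)\setminus\Sigma(r)$. Choose a continuous affine function $e$ with $e(z)>0$ and $e\le-1$ on $\Sigma(r)$. By Lemma 2.2(b), $e\le0$ on $\Sigma(s)$ for all $s\in J$ near $r$, and $e$ is bounded on the union of all $\Sigma(s)$, $s\in J$. By (3.6), $A_r+\epsilon e$ is then admissible for small $\epsilon>0$. Hence $\varphi(z)>V(r)$, which proves the first assertion.

Finally, $\varphi+\mu(r)p\ge A_r+\mu(r)L_r=V(r)+\mu(r)r$, with equality on $\Sigma(r)$. Conversely, a minimizer $x$ of $\tau\varphi+p$ on $M$ minimizes $\varphi$ on $C(p(x))$. With Lemma 2.1 this gives the second assertion. Q.E.D.

We now show that the chain condition holds for two large classes of functions, even where the Hessian degenerates.

**Proposition 3.1.** Every continuous convex polynomial on $X$, and every real analytic convex function on $\mathbb R^n$, satisfies the chain condition.

**Proof.** We first show that (2.4) holds for a convex $C^2$ function $g$ whenever

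$$g''(z)[x-z,x-z]\le c\,D(x,z)\quad\forall x,z\in U.\tag{3.7}$$

The function $\Phi(z):=D(x_0,z)$ has derivative $\Phi'(z)v=g''(z)[v,z-x_0]$. The Cauchy–Schwarz inequality and (3.7) give $|\Phi'(z)v|^2\le c\,\Phi(z)\,g''(z)[v,v]$. Let $\epsilon>0$. Along the segment from $x_{i-1}$ to $x_i=x_{i-1}+v$, the function $\sqrt{\Phi+\epsilon}$ therefore changes by at most

$$\frac{\sqrt c}2\int_0^1\big(g''(x_{i-1}+\tau v)[v,v]\big)^{1/2}d\tau\le\frac{\sqrt c}2\,\beta(x_{i-1},x_i).$$

Summing and letting $\epsilon\to0$, we get $D(x_0,x_N)\le\frac c4\big(\sum\beta(x_{i-1},x_i)\big)^2$. The reversed chain gives the same bound for $D(x_N,x_0)$. This proves (2.4).

To verify (3.7), put $\omega(\tau):=g''(z+\tau(x-z))[x-z,x-z]\ge0$ and $\|\omega\|:=\int_0^1(1-\tau)|\omega(\tau)|d\tau$. Then (3.7) reads $\omega(0)\le c\|\omega\|$. If $g$ is a polynomial, this follows from the equivalence of norms on polynomials of bounded degree in $\tau$.

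Let $g$ be analytic on $\mathbb R^n$. If $g$ is affine on one line, it is affine with the same slope on all parallel lines [11, Theorem 8.8]. These directions form a subspace which does not affect $D$. After factoring it out we may assume that $g$ is affine on no line.

For $z\in U$ and a unit vector $e$, the analytic function $\tau\mapsto g''(z+\tau e)[e,e]$ then has a nonzero derivative of some order at $0$. By compactness there is $N$ such that the largest modulus of its derivatives of orders $0,\dots,N$ is bounded away from zero, uniformly in $z$ and $e$.

Let $x=z+\ell e$ with $0<\ell\le1$, and let $P$ be the Taylor polynomial of $\omega$ of degree $N$. Then $\|P\|\ge c_1\ell^{N+2}$ and $\|\omega-P\|\le c_2\ell^{N+3}$, with uniform positive constants. For $\ell$ below some $\ell_0>0$ this gives $\omega(0)=P(0)\le c_3\|P\|\le2c_3\|\omega\|$. On the compact set of pairs in $U$ with $\|x-z\|\ge\ell_0$, the function $D$ is continuous and positive, so (3.7) holds there too. Q.E.D.

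**Remark.** For constraints $g_j\le0$, the penalty functions of [9, Section 4] have the form $p=l(g_1,\dots,g_m)$, where $l$ is convex and $l(y)\le0\iff y\le0$. Suppose $l$ is a finite maximum of affine functions. Their linear coefficients are nonnegative, because $l\le0$ on the negative orthant. So (iii) holds whenever the $g_j$ are as in Proposition 3.1. This covers $\max_jg_j$ and $\sum_jg_j^+$.

## 4. Necessity.

In this section $X$ is finite dimensional and $p$ is differentiable. Both negative results rest on the following inequality.

**Lemma 4.1.** Let $\varphi$ be a weak potential on $J$, and put $V(r):=\min_{C(r)}\varphi$. Then $V$ is convex and strictly decreasing on $J$. Let $r\in\operatorname{int}J$, $s\in J$ and $-\mu\in\partial V(r)$. If $x$ and $y$ minimize $\varphi$ on $C(r)$ and $C(s)$ respectively, then

$$\mu D_p(y,x)\le V(s)-V(r)+\mu(s-r).\tag{4.1}$$

**Proof.** As the value function of a convex program, $V$ is convex and nonincreasing. It is strictly decreasing because, by Lemma 2.1, all minimizers on $C(r)$ satisfy $p=r$. For $y_\tau:=x+\tau(y-x)$ and small $\tau>0$,

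$$V(r)+\tau(V(s)-V(r))\ge\varphi(y_\tau)\ge V(p(y_\tau))\ge V(r)-\mu(p(y_\tau)-r).$$

Letting $\tau\to0$ gives $V(s)-V(r)\ge-\mu\langle p'(x),y-x\rangle$, which is (4.1). Q.E.D.

**Proposition 4.1.** Let $\psi:\mathbb R\to\mathbb R$ be convex and differentiable, zero on $(-\infty,0]$ and positive elsewhere. Put

$$M:=[-\tfrac12,1]\times[-1,2],\qquad T(x):=(x_2-1,\,-x_1-1),\qquad f(x,y):=\langle T(x),y-x\rangle,$$

and $p(x):=\psi(x_1)+\psi(x_2)$. Then $s:=\psi(1)$ is regular, and there is no potential on any interval having $s$ in its interior.

**Proof.** The linear part of $T$ is skew, so (i) holds. Since $T_2<0$ on $M$, every solution on $M$ has $x_2=2$. Hence $\underline r=0<s<\psi(2)\le\overline r$.

At $y:=(-\frac12,1)$ the vector $T$ is a negative multiple of $p'$, so $y\in\Sigma(s)$. For small $\sigma>0$ choose $\tau>0$, tending to $0$ with $\sigma$, such that $\tau\psi'(1-\tau)=(1+\sigma)\psi'(\sigma)$. At $x:=(\sigma,1-\tau)$ the vector $T$ is again a negative multiple of $p'$. Thus $x\in\Sigma(r)$ with $r:=p(x)$.

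Using $\psi(\sigma)\le\sigma\psi'(\sigma)$ we find, as $\sigma\to0$,

$$s-r=(1+o(1))\psi'(\sigma),\qquad D_p(y,x)\ge D_\psi(-\tfrac12,\sigma)\ge\tfrac12\psi'(\sigma).$$

Suppose that a potential exists. Divide (4.1) by $s-r$ and let $\sigma\to0$. The right side tends to $0$, whereas the lower limit of the left side is at least $-V'_-(s)/2>0$. This is impossible. Q.E.D.

For the nondifferentiable choice $\psi(u)=u^+$, the same problem has a potential on every compact interval of regular levels by Theorem 3.1.

We turn to the general converse. Let $q:\mathbb R^n\to\mathbb R$ be convex and differentiable, hence $C^1$. Let $U$ be a closed ball, and let $D,B,\beta$ refer to $q$. A *string* is a sequence $(x_i,r_i,h_i)$, $0\le i\le N$, with $N\ge1$, $x_i\in U$ and strictly increasing reals $r_i$ and $h_i$, such that

$$B(x_i,x_j)\le(r_j-r_i)(h_j-h_i)\quad\forall i<j.\tag{4.2}$$

Its *width* is $R:=r_N-r_0$ and its *height* is $H:=h_N-h_0$. A *load* on the string consists of numbers $w_1,\dots,w_N\ge0$ with

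$$D(x_j,x_i)\le\sum_{l=i+1}^jw_l\,(r_j-r_{l-1})\quad\forall i<j.\tag{4.3}$$

Inequality (4.2) will make the points solutions of a monotone problem, and any weak potential will produce a load. We call the string *$\kappa$-heavy* if every load has total $W:=\sum w_l\ge\kappa H$. Translations of $r$ and $h$, and the rescaling $(r,h)\mapsto(cr,h/c)$, preserve both heaviness and the product $RH$.

**Lemma 4.2.** Suppose that (2.4) fails on $U$ for every $K$. Then for every $\kappa>0$ there are $\kappa$-heavy strings with arbitrarily small $RH$.

**Proof.**

1\. Assume first that there is no $Q$ with $B\le QD$ on $U\times U$. Fix an integer $N\ge2$ and $b\in(0,1]$, and put $\eta:=1/(8N)$. Choose $x,y\in U$ with $D(y,x)<\eta bN^{-N}B(x,y)$.

Let $y_\tau$ and $\chi$ be as in (2.5), and put $a_j:=bN^{-j}B(x,y)$ for $0\le j\le N$. Since $\chi'$ increases continuously from $0$ to $B(x,y)$, there are $\tau_j$ with $\chi'(\tau_j)=a_j$. From $(1-\tau_N)a_N\le\chi(1)\le\eta a_N$ we get $\tau_j\in[1-\eta,1]$ for all $j$. Consider the sequence

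$$(y_{\tau_j},\,-a_j,\,\eta j)\quad(0\le j\le N),\qquad\text{followed by }(x,0,2).$$

By (2.5) it is a string, with $H=2$ and $RH\le2b\max_{U\times U}B$. Moreover

$$D(x,y_{\tau_i})=\tau_ia_i-\chi(\tau_i)\ge(1-2\eta)a_i\ge\tfrac34a_i.$$

For $0\le i<N$, inequality (4.3) with $j=N+1$ therefore implies $w_{i+1}+W/N\ge3/4$. Summation gives $W\ge3N/8$. Taking $N$ large and $b$ small settles this case.

2\. From now on assume that $B\le Q_0D$ on $U\times U$. If $u$ is the midpoint of $x$ and $z$, then

$$B(x,z)=2B(x,u)+2B(u,z),\qquad D(x,u)+D(z,u)=D(x,y)+D(z,y)-2D(u,y).$$

Hence $B(x,z)\le2Q_0(B(x,y)+B(y,z))$. So there is $Q\ge1$ such that on $U$

$$B(x,y)\le QD(y,x),\qquad\beta(x,z)\le Q(\beta(x,y)+\beta(y,z)).\tag{4.4}$$

An *$\epsilon$-chain* is a sequence $x_0,\dots,x_N\in U$ with $N\ge1$ and $\beta(x_{i-1},x_i)\le\epsilon$. We call it *$K$-steep* if $\beta(x_0,x_N)\ge KN\epsilon$. Subchains consist of consecutive points.

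For every $K$ there is a $K$-steep $\epsilon$-chain for some $\epsilon>0$. Indeed, by (2.5) and the Cauchy–Schwarz inequality, $\beta$ is superadditive along segments. A segment $[x,y]$ can thus be cut into at most $\beta(x,y)/\epsilon+1$ pieces with $\beta\le\epsilon$. Apply this with small $\epsilon$ to the links of a chain violating (2.4).

Call $\kappa\ge0$ *attainable* if there are $K,A\ge1$ with the following property: from the points of any $K$-steep $\epsilon$-chain with $N$ links one can form a $\kappa$-heavy string with $RH\le(AN\epsilon)^2$. The value $0$ is attainable, by using one point twice. We shall prove that

$$\kappa\text{ attainable}\ \Longrightarrow\ \kappa+\tfrac17\gamma e^{-\alpha}\text{ attainable},\qquad\gamma:=\frac1{4Q^9},\quad\alpha:=\frac{10(\kappa+1)}\gamma.\tag{4.5}$$

The increment is bounded away from zero for bounded $\kappa$. So (4.5) makes arbitrarily large values attainable. A $K^*$-steep chain has $N\epsilon\le\max_{U\times U}\beta/K^*$, and the lemma then follows on taking $K^*$ large.

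3\. To prove (4.5), let $K$ and $A$ belong to $\kappa$. Choose $\eta\in(0,1/\alpha]$ so small that

$$\frac{\kappa+\gamma e^{-\alpha}/6}{1+2\eta}\ge\kappa+\frac{\gamma e^{-\alpha}}7,\tag{4.6}$$

and put $K':=6Q^3KA/\eta$. Let a $K'$-steep $\epsilon$-chain be given. Dividing $q$ and all $r$-coordinates by $\epsilon^2$, we may take $\epsilon=1$. Passing to a shortest $K'$-steep subchain, we may assume that $\beta(x_i,x_j)\le K'(j-i)$ for every proper subchain.

We cut the chain into blocks. Put $n_0:=0$, and let $n_l$ be the least index for which $x_{n_{l-1}},\dots,x_{n_l}$ contains a $K$-steep subchain. The process stops at some $n_m$, $m\ge1$, when the remainder contains no such subchain. Put $N_l:=n_l-n_{l-1}$.

Block $l$ without its last point contains no $K$-steep subchain. By (4.4), any two points of block $l$ therefore satisfy $\beta\le QKN_l$. Also $\beta(x_{n_m},x_N)\le KN$. By hypothesis, block $l$ supplies a $\kappa$-heavy string $S_l$ with $RH\le(AN_l)^2$.

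Put $G:=Q^2K'N$, $\ell_l:=N_l/N$ and $\sigma_l:=n_{l-1}/N$. Let $x$ be a point of $S_l$ and $y$ a point of $S_j$, where $l<j$. Passing through $x_{n_l}$ and $x_{n_{j-1}}$ we get

$$\beta(x,y)\le Q^2\big(QKN_l+K'(n_{j-1}-n_l)+QKN_j\big)\le G\Big(\eta\ell_l+\sum_{l<i<j}\ell_i+\eta\ell_j\Big).\tag{4.7}$$

Let $x'$ be the first point of $S_1$ and $y'$ the last point of $S_m$. The chain $x_0,x',y',x_{n_m},x_N$ gives $K'N\le Q^2(\beta(x',y')+3QKN)$. Hence $\beta(x',y')\ge G/(2Q^4)$, and by (4.4)

$$D(y',x')\ge\gamma G^2.\tag{4.8}$$

4\. We now join the strings $S_l$. Put

$$u_l:=G\ell_le^{-\alpha\sigma_l},\qquad H_l:=G\ell_le^{\alpha\sigma_l},\qquad H_*:=\sum_lH_l\le Ge^\alpha.$$

Rescale $S_l$ to have height $H_l$. Since $AN_l\le\eta G\ell_l$, its width is then at most $\eta u_l$. Concatenate $S_1,\dots,S_m$. Between $S_l$ and $S_{l+1}$, increase $r$ by $\eta u_l+u_{l+1}$ and $h$ by $\eta(H_l+H_{l+1})$.

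From an entry of $S_l$ to an entry of $S_j$, $l<j$, the increments of $r$ and $h$ are at least

$$\eta u_l+\sum_{l<i<j}u_i+\eta u_j\qquad\text{and}\qquad\eta H_l+\sum_{l<i<j}H_i+\eta H_j.$$

As $u_iH_i=G^2\ell_i^2$, the Cauchy–Schwarz inequality and (4.7) give (4.2). We have thus obtained a string $S$ with $R\le3G$ and $H\le(1+2\eta)H_*$. In particular $RH\le(A'N)^2$ with $A':=3e^{\alpha/2}Q^2K'$.

Let $d_l$ be the $r$-distance from the first entry of $S_l$ to the last entry of $S$. Then $d_l\le2\eta u_l+3\sum_{j>l}u_j$, so

$$\sum_lH_ld_l\le2\eta G^2+3G^2\sum_j\ell_j\sum_{l<j}\ell_le^{-\alpha(\sigma_j-\sigma_l)}\le\frac{5G^2}\alpha.$$

Here the inner sum is a lower Riemann sum of $\int_0^{\sigma_j}e^{-\alpha(\sigma_j-\sigma)}d\sigma\le1/\alpha$.

A load on $S$ restricts to a load on each $S_l$, and so puts at least $\kappa H_l$ there. Write its total as $W=\kappa H_*+W'$ with $W'\ge0$. From (4.8), and (4.3) for the first and last entries of $S$, we obtain

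$$\gamma G^2\le\kappa\sum_lH_ld_l+W'R\le\tfrac12\gamma G^2+3GW'.$$

Hence $W'\ge\gamma G/6\ge\gamma e^{-\alpha}H_*/6$. In view of (4.6), this proves (4.5) with the constants $K'$ and $A'$. Q.E.D.

**Theorem 4.1.** Let $q:\mathbb R^n\to\mathbb R$ be convex and differentiable, and let $p(x,\zeta):=q(x)+\zeta$ on $\mathbb R^{n+1}$. The following statements are equivalent:

(a) $q$ satisfies the chain condition.

(b) For all $M$ and $f$ satisfying (i), there is a Lipschitz potential on every compact interval of regular levels.

(c) For every closed ball $M$ and every $f$ satisfying (i), there is a weak potential on every compact interval of regular levels.

**Proof.** Theorem 3.1 shows that (a) implies (b), and (b) implies (c). Assume that (a) fails on the ball $U$. We construct a problem violating (c).

1\. By Lemma 4.2 there are $2^\nu$-heavy strings $S_\nu$, $\nu\ge1$, with $RH\le4^{-\nu}$. Let $Z_\nu\subset U$ be their point sets. By (4.2), $B\le4^{-\nu}$ on $Z_\nu\times Z_\nu$. A subsequence of $\{Z_\nu\}$ converges in the Hausdorff metric, and $B$ is uniformly continuous on $U\times U$. After passing to a subsequence and renumbering, we may therefore assume that

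$$B\le4^{-\nu}\quad\text{on }Z_\nu\times Z_{\nu'}\quad\forall\nu'>\nu.$$

Rescale $S_\nu$ to height $2^{-\nu}$, so that its width is at most $2^{-\nu}$. Concatenate the strings, starting from $r=h=0$ and increasing both coordinates by $2^{-\nu}$ after $S_\nu$. This gives an infinite sequence $(x_i,r_i,h_i)$, $i\ge0$, which satisfies (4.2) and has $0\le r_i,h_i<2$.

Let $b\ge1$ bound $\beta$ on $U\times U$. Adjoin a first entry $(x_0,-b,-b)$ and a last entry $(x_0,2+b,2+b)$, with indices $-1$ and $\infty$. Then (4.2) still holds.

2\. Let $\Lambda:=3+2b$. For all indices define

$$\lambda_i:=3+b-h_i\in[1,\Lambda],\quad s_i:=2\Lambda r_i,\quad z_i:=(x_i,\,s_i-q(x_i)),\quad v_i:=-\lambda_ip'(z_i).$$

Then $p(z_i)=s_i$, and by (4.2)

$$\begin{aligned}\langle v_j-v_i,z_j-z_i\rangle&=(\lambda_i-\lambda_j)(s_j-s_i)-\lambda_iD(x_j,x_i)-\lambda_jD(x_i,x_j)\\&\ge\Lambda(r_j-r_i)(h_j-h_i).\end{aligned}$$

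For fixed $i$ the last expression has a positive infimum over $j\ne i$. Since the $z_i$ are bounded, there are $\epsilon_i\in(0,1]$ such that the pairs $(z_i,v)$ with $\|v-v_i\|\le\epsilon_i$ form a monotone set.

This set has bounded range. Such a set has a maximal monotone extension $T$ which has bounded range and is defined everywhere; see [3, Chapter II], applied to the inverse. Let $M$ be a closed ball containing all $z_i$, and put

$$f(z,y):=\max_{v\in T(z)}\langle v,y-z\rangle.$$

Then $f$ is monotone and is convex and continuous in $y$. It is upper semicontinuous in $z$, because $T$ has closed graph and bounded range. So (i) holds. Furthermore

$$f(z_i,y)\ge\lambda_i(s_i-p(y))+\epsilon_i\|y-z_i\|\quad\forall y\in M.\tag{4.9}$$

From (4.9) and (2.1) we get $\Sigma(s_i)=\{z_i\}$ and $\overline r\ge s_\infty$. Also $\underline r\le s_{-1}$. Hence $J:=[-\Lambda,5\Lambda]$ consists of regular levels, while $s_i\in[0,4\Lambda]$ for $0\le i<\infty$.

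3\. Suppose that there is a weak potential on $J$. Its minimizer on $C(s_i)$ must be $z_i$. Choose $-\mu_i\in\partial V(s_i)$ for $0\le i<\infty$. By Lemma 4.1 the $\mu_i$ are nonincreasing and bounded below by some $\mu_*>0$. Since $V(s_l)-V(s_{l-1})\le-\mu_l(s_l-s_{l-1})$, inequality (4.1) gives for $i<j$

$$\mu_*D(x_j,x_i)\le\sum_{l=i+1}^j(\mu_i-\mu_l)(s_l-s_{l-1})=\sum_{l=i+1}^j(\mu_{l-1}-\mu_l)(s_j-s_{l-1}).$$

The numbers $w_l:=2\Lambda(\mu_{l-1}-\mu_l)/\mu_*$ therefore form a load on every $S_\nu$. Each of these infinitely many disjoint loads has total at least $2^\nu2^{-\nu}=1$. But $\sum_lw_l\le2\Lambda\mu_0/\mu_*<\infty$, a contradiction. Q.E.D.

**Corollary 4.1.** For $n=1$, the statements of Theorem 4.1 hold if and only if $q'$ is locally absolutely continuous and for every bounded interval $U$ there is $K$ such that

$$\frac1{|I|}\int_Iq''\le K^2\Big(\frac1{|I|}\int_I\sqrt{q''}\Big)^2\quad\text{for all intervals }I\subset U.\tag{4.10}$$

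**Proof.** Under these conditions $d(x,y):=|\int_x^y\sqrt{q''}|$ is a pseudometric with $d\le\beta\le Kd$.

Conversely, let $d\le\beta\le Kd$, and let $q''$ denote the almost everywhere derivative of $q'$. We have $|d(x,u)-d(x,v)|^2\le(v-u)(q'(v)-q'(u))$. By the Cauchy–Schwarz inequality, $d(x,\cdot)$ is absolutely continuous. Its derivative is at most $\sqrt{q''}$ almost everywhere. For $x<y$ it follows that

$$(y-x)(q'(y)-q'(x))\le K^2\Big(\int_x^y\sqrt{q''}\Big)^2\le K^2(y-x)\int_x^yq''.$$

Thus $q'$ is absolutely continuous on $U$ and (4.10) holds. Q.E.D.

For nonzero weights, (4.10) is a standard form of Muckenhoupt's condition $A_\infty$, see [12]. It fails for $q''(x)=e^{-1/x^2}$, since $I=[0,\epsilon]$ requires $K^2\ge(1+o(1))/(2\epsilon^2)$. So a $C^\infty$ penalty function on the plane need not admit potentials, although every convex analytic one does on compact intervals of regular levels.

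**Remark.** We have proved necessity only for differentiable functions on $\mathbb R^n$ with the additional variable $\zeta$. Some such restriction is needed. For $X=\mathbb R$, it follows from (2.2) that $\Sigma(r)$ consists of the endpoint of $C(r)$ facing the solutions on $M$, so one of $\pm x$ is a potential for every $p$. We do not have a classification of all convex penalty functions.
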